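\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Mixing Norms in Clustering\\ and its Reduction by Additional Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the $\ell_{p,q}$ clustering model of Liu, Peng, Xie, Yuan and Pang, an observation goes to an $\ell_q$-nearest center and is charged the $p$-th power of its $\ell_p$ distance to that center. We ask how many centers this model needs to fit data in $\R^d$ about as well as $K$-medians ($p=1$) or $K$-means ($p=2$). Call the worst-case ratio of the mixed optimum with $m$ centers to the classical optimum with $K$ centers the \emph{price}. For $(p,q)=(1,2)$ and all fixed $m\ge K\ge2$, we prove that the price is $\Theta(d^{1/(2\lfloor\log_Km\rfloor)})$. Its order thus changes only when $m$ reaches a power of $K$. For $(p,q)=(2,1)$, the price is $\Theta(d)$ for $m<K^2$ and falls to $\Theta(\sqrt d)$ at $m=K^2$. For larger $m$ we determine its exponent within a factor of three, and show that it can also fall between powers of $K$. In both models, a price of at most $R$ takes $K^{\Theta(1+\log d/\log R)}$ centers, provided $R\ge(3K)^8$. A large constant price therefore takes a number of centers that is polynomial in the dimension.
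\end{abstract}

\section{Introduction}

Center-based clustering summarizes a data set by a few representative points. It needs a rule that sends each observation to a representative, and a loss that scores the result. Liu, Peng, Xie, Yuan and Pang \cite{liu} proposed to base the rule and the loss on different norms. Write the data as a finitely supported measure $\mu$ on $\R^d$. With $m$ centers, the optimal value of their $\ell_{p,q}$ model is
\begin{equation}\label{eq:model}
\begin{array}{rl}
V_{p,q}(\mu,m)\ \triangleq\ \displaystyle\inf_{C,\,c(\cdot)}&\displaystyle\int\|x-c(x)\|_p^p\,d\mu(x)\\[8pt]
\mbox{subject to}&C\subset\R^d,\quad|C|\le m,\\[3pt]
&c(x)\in\operatorname*{argmin}_{z\in C}\|x-z\|_q\quad\mbox{for all }x\in\R^d.
\end{array}
\end{equation}
As in \cite{liu}, the optimizer resolves ties. The matched cases $p=q=1$ and $p=q=2$ are $K$-medians and $K$-means. From now on $(p,q)$ is $(1,2)$ or $(2,1)$, and $m\ge K\ge2$.

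The assignment constraint can only worsen the fit, and the natural remedy is to open more centers. To measure how well this works, define the \emph{price} $P_{p,q}(K,m,d)$ as the least $R$ such that
\[
V_{p,q}(\mu,m)\le R\,V_{p,p}(\mu,K)\qquad\mbox{for every data set $\mu$ in }\R^d.
\]
Weights can be approximated by multiplicities, so unweighted samples give the same price. The inequalities $\|v\|_2\le\|v\|_1\le\sqrt d\,\|v\|_2$ show that $P_{p,q}\le d^{p/2}$.

\begin{example}\label{ex}
Let $(p,q)=(2,1)$ and $d=b+1$, and take the centers $0$ and $(1,2/b,\dots,2/b)$. The observation $(0,2/b,\dots,2/b)$ would cost $4/b$ at the first center, but it is sent to the second, where it costs $1$. Now add the hybrid centers $(1,0,\dots,0)$ and $(0,2/b,\dots,2/b)$. The choice in the first coordinate then becomes independent of the choice in the others, and the conflict disappears.
\end{example}

In a matched model a new center never hurts. In a mixed model it can attract observations that it serves badly, so each repair may call for further repairs. The results below measure this cascade.

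The study in \cite{liu} concerns local optimality and computation, and gives no bound on the price. The closest earlier setting is the mismatched rate-distortion problem of Lapidoth \cite{lapidoth}, in which an encoder minimizes one distortion measure and is judged by another; see also Kanabar and Scarlett \cite{kanabar}. That theory treats memoryless sources and exponentially large codebooks. Lapidoth observed that a product codebook removes the mismatch for a pair of parallel sources, and our upper bound builds on this idea. Product codebooks are also standard in similarity search \cite{jegou}. Our task is to find a suitable product structure for arbitrary data, and to decide whether other center sets can do better.

Gravin and Jia \cite{gravin} compare the unsquared Manhattan and Euclidean clustering objectives. They show that an optimum for one can lose a factor $\sqrt d$ in the other with two centers, through the contrast between an axis and a diagonal that Example~\ref{ex} also uses. Pradhan, Bhattacharya and Jaiswal \cite{pradhan} use a proxy metric of distortion $c$ to select $O(c^2K)$ centers whose cost is within a constant factor of the $K$-means optimum. In both works the cost is evaluated with each point at its nearest center in the evaluating metric, so the constraint in \eqref{eq:model} is absent. The form of our question follows the price of explainability \cite{dasgupta} and its version with additional centers \cite{makarychev}.

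Our contributions are the following, with $L=\lfloor\log_Km\rfloor$.

\smallskip\noindent$\bullet$ We turn any $K$ centers into at most $K^L$ centers under which the loss of every point grows by a factor $O(K^4d^{p/(2L)})$. The construction does not look at the data (Theorem~\ref{th:upper}).

\smallskip\noindent$\bullet$ We prove that $P_{1,2}(K,m,d)=\Theta(d^{1/(2L)})$ for all fixed $K$ and $m$ (Theorem~\ref{th:euclid}).

\smallskip\noindent$\bullet$ For $(p,q)=(2,1)$, we prove that the order $d^{1/L}$ is exact when $m<2K^2-K$, and that it is optimal for every $m$ among guarantees valid at all points (Theorem~\ref{th:manhattan}). In general the exponent of the price lies between $1/(3L-2)$ and $1/L$ (Theorem~\ref{th:three}). We do not determine it for all $m$, but we show that it equals $1/3$, rather than $1/2$, for $K=2$ and $m=6$ (Theorem~\ref{th:six}).

\smallskip\noindent$\bullet$ For both models, we find the number of centers needed for any prescribed price $R\ge(3K)^8$, up to absolute constants in the exponent (Theorem~\ref{th:count}).

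\smallskip
Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} the lower bounds that match it. Section~\ref{sec:uniform} develops lower bounds that allow $m$ to grow. Section~\ref{sec:six} treats the case of six centers and is followed by a conclusion and open questions. We write $[n]=\{1,\dots,n\}$, and $v_J$ for the vector that agrees with $v$ on $J$ and vanishes elsewhere.

\section{Product Centers and an Upper Bound}\label{sec:upper}

We first bound the damage when one center wins against another. We then split the coordinates so that this bound is small on every part, for all pairs of centers at once.

\subsection{The comparison of two centers}

For $v\ne0$, let $\nu(v)$ be the least size of a set $J$ with $\|v_J\|_1\ge\frac34\|v\|_1$. Put $\kappa(0)=0$ and
\[
\kappa(v)\triangleq\frac{2\|v\|_1\|v\|_\infty}{\|v\|_2^2}\quad\mbox{if }q=2,\qquad
\kappa(v)\triangleq\frac{16\,\nu(v)\|v\|_\infty}{\|v\|_1}\quad\mbox{if }q=1.
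\]

\begin{proposition}\label{pr:two}
If $\|x-v\|_q\le\|x\|_q$, then $\|v\|_p^p\le\kappa(v)\|x\|_p^p$.
\end{proposition}

\begin{proof}
Let $v\neq0$. For $q=2$, the hypothesis gives $\|v\|_2^2\le2\langle x,v\rangle\le2\|x\|_1\|v\|_\infty$, which is the claim. For $q=1$, the triangle inequality in each coordinate shows that, for all $x$, $v$ and $J$,
\begin{equation}\label{eq:l1}
\|x-v\|_1-\|x\|_1\ \ge\ \|v\|_1-2\|v-v_J\|_1-2\|x_J\|_1 .
\end{equation}
If $J$ attains $\nu(v)$, the hypothesis thus gives $\|x_J\|_1\ge\|v\|_1/4$. For this $J$ and every $x$, the bounds $\|v\|_2^2\le\|v\|_\infty\|v\|_1$ and $\|x_J\|_1\le\sqrt{\nu(v)}\,\|x\|_2$ give
\begin{equation}\label{eq:cs}
\|v\|_2\|x_J\|_1\le\tfrac14\sqrt{\kappa(v)}\,\|v\|_1\|x\|_2 .
\end{equation}
The claim follows.
\end{proof}

\subsection{A common partition of the coordinates}

\begin{proposition}\label{pr:partition}
Given $T\ge1$ vectors in $\R^d$ and an integer $L\ge1$, there is a partition of $[d]$ into at most $L$ parts such that every given vector $v$ and every part $I$ satisfy
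\[
\kappa(v_I)\le14^p\,T^{1+p/2}\,d^{p/(2L)}.
\]
\end{proposition}

\begin{proof}
Remove the coordinates in rounds $s=0,\dots,d-1$. In round $s$, each vector selects a remaining coordinate at which its absolute value is largest, if any remain. The set $G_s$ of selected coordinates is then removed. The sets $G_s$ partition $[d]$, and $|G_s|\le T$. Let $I(s,n)=G_s\cup\dots\cup G_{n-1}$. We claim that, for every given $v$ and all integers $1\le W\le n\le d$,
\begin{equation}\label{eq:average}
\frac1W\sum_{s=0}^{W-1}\kappa(v_{I(s,n)})\le14^p\Big(\frac{Tn}{W}\Big)^{p/2}.
\end{equation}

Write $v^s=v_{I(s,n)}$ and $y_s=\|v^s\|_q^q$, with $y_n=0$. A largest entry of a nonzero $v^s$ lies in $G_s$, so $\|v^s\|_\infty^q\le y_s-y_{s+1}$. For $i\in\mathbb Z$, let $\Gamma_i$ be the interval of rounds $s<n$ with $2^{-i-1}<y_s\le2^{-i}$, and let $n_i=|\Gamma_i|$. Rounds with $y_s=0$ contribute nothing to \eqref{eq:average}. Telescoping gives
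\[
\sum_{s\in\Gamma_i}\|v^s\|_\infty^q\le2^{-i}.
\]

Suppose $q=1$ and $s\in\Gamma_i$. The rounds after $\Gamma_i\cup\Gamma_{i+1}\cup\Gamma_{i+2}$ contribute at most $2^{-i-3}<y_s/4$ to $y_s$. Hence $\nu(v^s)\le T(n_i+n_{i+1}+n_{i+2})$, and
\[
\sum_{s<n}\kappa(v^s)\le\sum_i16T(n_i+n_{i+1}+n_{i+2})\,2^{i+1}\,2^{-i}\le96\,Tn.
\]

Suppose $q=2$. For $s\in\Gamma_i$, the Cauchy--Schwarz inequality gives $\|v^s\|_1\le\sum_{t\ge0}(Tn_{i+t}2^{-i-t})^{1/2}$. If $n_i'$ rounds of $\Gamma_i$ satisfy $s<W$, the sum of $\|v^s\|_\infty$ over them is at most $(n_i'2^{-i})^{1/2}$. Therefore
\[
\sum_{s<W}\kappa(v^s)\le4\sqrt T\sum_{t\ge0}2^{-t/2}\sum_i\sqrt{n_i'n_{i+t}}\le14\sqrt{TWn}.
\]
This proves \eqref{eq:average} in both cases.

Let $\lambda=d^{1/L}$ and start from $n=d$. Sum \eqref{eq:average} over the $T$ vectors, with $W=\lceil n/\lambda\rceil$. Some $s<n/\lambda$ then satisfies $\kappa(v_{I(s,n)})\le14^pT(T\lambda)^{p/2}$ for all of them. Make $I(s,n)$ a part, replace $n$ by $s$, and repeat until $n=0$. Since $d/\lambda^L=1$, this takes at most $L$ steps.
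\end{proof}

\begin{theorem}\label{th:upper}
Let $a^1,\dots,a^K\in\R^d$ and let $L\ge1$ be an integer. There is a set $C$ of at most $K^L$ points such that every $x\in\R^d$, and every $c\in C$ that is $\ell_q$-nearest to $x$, satisfy
\begin{equation}\label{eq:pointwise}
\|x-c\|_p^p\le15^p\binom K2^{1+p/2}d^{p/(2L)}\min_k\|x-a^k\|_p^p .
\end{equation}
In particular, for $m\ge K^L$,
\[
P_{1,2}(K,m,d)\le6K^3d^{1/(2L)},\qquad P_{2,1}(K,m,d)\le57K^4d^{1/L}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:partition} to the $\binom K2$ differences $a^k-a^{k'}$, $k<k'$, and let $\bar\kappa$ be its bound. Let $C$ consist of the points that agree on each part with one of the $a^k$. Since $\|\cdot\|_q^q$ is a sum over the parts, a nearest center $c$ is nearest on each part. Thus $\|(x-c)_I\|_q\le\|(x-a^k)_I\|_q$ for every part $I$ and every $k$. Proposition~\ref{pr:two} gives $\|(c-a^k)_I\|_p^p\le\bar\kappa\|(x-a^k)_I\|_p^p$. Summing over $I$ and using the triangle inequality, we get $\|x-c\|_p\le(1+\bar\kappa^{1/p})\|x-a^k\|_p$, which implies \eqref{eq:pointwise}. For the price, take optimal matched centers and use $\binom K2\le K^2/2$.
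\end{proof}

\begin{remark}
The partition is found in polynomial time, and an observation is then assigned in $O(Kd)$ operations without listing $C$. Any $K$-means or $K$-medians solution thus yields a feasible solution of \eqref{eq:model} with $K^L$ centers and a guaranteed objective value.
\end{remark}

\section{Layered Data and Matching Lower Bounds}\label{sec:lower}

The lower bounds must cover centers chosen with full knowledge of the data. Our data sets have $K$ heavy atoms and some light observations at several scales. The observations force the centers to encode words over the alphabet $[K]$.

\subsection{The reference centers}

Fix integers $n\ge2$ and $r\ge2$, and block sizes $b_1,\dots,b_n$ with $K\sum_\ell b_\ell\le d$. Choose disjoint sets $B_{\ell k}\subseteq[d]$ of size $b_\ell$, for $\ell\in[n]$ and $k\in[K]$. We call $B_\ell=\bigcup_kB_{\ell k}$ \emph{level} $\ell$. Put $w_\ell=r^{n-\ell}$ and $\alpha_\ell=w_\ell b_\ell^{-1/p}$. Let $e_{\ell k}$ equal $\alpha_\ell$ on $B_{\ell k}$ and zero elsewhere. Then
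\[
\|e_{\ell k}\|_p=w_\ell,\qquad
u_\ell\triangleq\|e_{\ell k}\|_q=\begin{cases}w_\ell\sqrt{b_\ell}&\mbox{if }q=1,\\ w_\ell/\sqrt{b_\ell}&\mbox{if }q=2.\end{cases}
\]
A word $\omega\in[K]^n$ defines the point $x^\omega=\sum_\ell e_{\ell\omega_\ell}$. The constant words give the \emph{reference centers} $a^k=\sum_\ell e_{\ell k}$. Let $\omega|\ell$ be the word obtained by replacing each of the first $\ell$ letters of $\omega$ by $\omega_\ell$. Then
\begin{equation}\label{eq:near}
\|x^{\omega|\ell}-a^{\omega_\ell}\|_p^p\le2\sum_{j>\ell}w_j^p\le4(w_\ell/r)^p .
\end{equation}

\begin{proposition}\label{pr:pin}
Let $R>P_{p,q}(K,m,d)$ and $\sigma,\tau>0$. Suppose that $\int\min_k\|x-a^k\|_p^p\,d\mu\le\sigma$. Then \eqref{eq:model} has a feasible solution of value at most $R\sigma$ with $\|c(a^k)-a^k\|_1\le\tau$ for all $k$.
\end{proposition}

\begin{proof}
Add an atom of weight $W$ at each $a^k$. The matched optimum remains at most $\sigma$, so the enlarged data set has a mixed solution of value at most $R\sigma$. In particular $W\|c(a^k)-a^k\|_p^p\le R\sigma$. Take $W$ large.
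\end{proof}

\subsection{The case of Euclidean assignment ($q=2$)}

Choosing a Euclidean nearest center amounts to maximizing over affine functions, as in the theory of power diagrams \cite{aurenhammer}. We first count affine functions in an idealized problem. Let $\chi_1,\dots,\chi_K$ be the unit vectors of $\R^K$. A \emph{test} is a triple $(\ell,k,y)$ with $\ell\in[n]$, $k\in[K]$, $y=(y_1,\dots,y_n)\in(\R^K)^n$ and $y_1=\dots=y_\ell=\chi_k$.

\begin{proposition}\label{pr:pieces}
Let $\phi_i(y)=\sum_{\ell=1}^n\langle g_{i\ell},y_\ell\rangle+h_i$, for $i$ in a finite nonempty set $I$. Suppose that, for every test $(\ell,k,y)$, some $i$ that maximizes $\phi_i(y)$ has $g_{i\ell}=\chi_k$. Then $|I|\ge K^n$.
\end{proposition}

\begin{proof}
We use induction on $n$, starting from the trivial case $n=0$. By the tests with $\ell=n$, the polytope $\operatorname{conv}\{g_{in}:i\in I\}$ contains the affinely independent points $\chi_1,\dots,\chi_K$. It therefore has at least $K$ vertices. For a vertex $v$, let $I_v=\{i:g_{in}=v\}$, and choose $\theta$ with $\langle v,\theta\rangle>\langle g_{in},\theta\rangle$ for all $i\notin I_v$.

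Let $(\ell,k,y')$ be a test with $n-1$ levels. Then $(\ell,k,(y',t\theta))$ is a test with $n$ levels. For large $t$ all its maximizers lie in $I_v$, where the term $\langle g_{in},t\theta\rangle$ does not depend on $i$. Hence the functions indexed by $I_v$, with this term deleted, satisfy the hypothesis for $n-1$. So $|I_v|\ge K^{n-1}$, and the sets $I_v$ are disjoint.
\end{proof}

\begin{theorem}\label{th:euclid}
Fix $m\ge K\ge2$ and let $L=\lfloor\log_Km\rfloor$. As $d\to\infty$,
\[
P_{1,2}(K,m,d)=\Theta\big(d^{1/(2L)}\big).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives the upper bound. Suppose that $P_{1,2}/d^{1/(2L)}\to0$ along a sequence $d\to\infty$. Take
\[
n=L+1,\qquad r=\lfloor(d/(2K))^{1/(2L)}\rfloor,\qquad b_\ell=r^{2(n-\ell)}.
\]
The blocks fit in $[d]$, the $e_{\ell k}$ are orthonormal, and $\alpha_\ell=1/w_\ell$. Also $R\triangleq P_{1,2}+1=o(r)$. Put $x(y)=\sum_{j,k}y_{jk}e_{jk}$. Every test $(\ell,k,y)$ satisfies
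\[
\|x(y)-a^k\|_1=\sum_{j>\ell}w_j\|y_j-\chi_k\|_1\le(\|y\|_1+n)\,w_\ell/r .
\]

Enumerate the tests with rational $y$, and let $M_N$ be the sum of $\|y\|_1+n$ over the first $N$ of them. This number does not depend on $d$. Let $N=N(d)$ tend to infinity so slowly that $RM_N/r\to0$. For each of the first $N$ tests, place weight $1/w_\ell$ at $x(y)$. Proposition~\ref{pr:pin}, with $\sigma=M_N/r$ and $\tau=1$, gives centers $c^1,\dots,c^m$, possibly repeated, such that every fixed rational test satisfies
\begin{equation}\label{eq:limit}
\|c(x(y))-x(y)\|_1/w_\ell\to0 .
\end{equation}

Define $\phi_i$ by $g_{i\ell}=(\langle c^i,e_{\ell k}\rangle)_{k\in[K]}$ and $h_i=-\|c^i\|_2^2/2$, so that $\|x(y)-c^i\|_2^2=\|y\|_2^2-2\phi_i(y)$. Pass to a subsequence along which, for each $i$, either $\|c^i\|_2\to\infty$ or the coefficients of $\phi_i$ converge. Let $I$ be the set of indices of the second kind.

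Fix a rational test $(\ell,k,y)$. Some index $i$ has $c^i=c(x(y))$ for infinitely many $d$. For these $d$,
\[
\|c^i-x(y)\|_2\le\|c(a^1)-x(y)\|_2\le1+\sqrt n+\|y\|_2 .
\]
Hence $i\in I$, and $i$ maximizes the limiting value $\phi_i(y)$ over $I$. For the same $d$ we have $\|g_{i\ell}-\chi_k\|_1\le\alpha_\ell\|c^i-x(y)\|_1$, so the limit of $g_{i\ell}$ is $\chi_k$ by \eqref{eq:limit}.

The limiting functions therefore satisfy the hypothesis of Proposition~\ref{pr:pieces} at all rational tests. Since $I$ is finite, they satisfy it at all tests by continuity. Thus $m\ge K^{L+1}$, a contradiction.
\end{proof}

\subsection{The case of Manhattan assignment ($q=1$)}

The difference of the Manhattan distances to two centers is bounded, so we cannot separate centers by sending $t\to\infty$ as above. Instead we let $u_\ell$ grow with $\ell$. We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:level}
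\|z_{B_j}\|_1/u_j\le\sqrt K\,\|z\|_2/w_\ell\qquad(z\in\R^d,\ j\le\ell).
\end{equation}

\begin{theorem}\label{th:manhattan}
Let $(p,q)=(2,1)$, let $t\ge1$ be an integer, and suppose that $r=\lfloor\frac1{16}(d/(2K))^{1/(2t)}\rfloor$ exceeds $6\sqrt K$.

\noindent(A) If $m<K+tK(K-1)$, then $P_{2,1}(K,m,d)\ge r^2/(16tK^3)$.

\noindent(B) There are points $a^1,\dots,a^K$ such that, for every $C$ with $|C|<K^{t+1}$ and every $\ell_1$-nearest assignment $c(\cdot)$, some $x\in\R^d$ satisfies
\[
\|x-c(x)\|_2>\Big(\frac r{6\sqrt K}-1\Big)\min_k\|x-a^k\|_2 .
\]
\end{theorem}

\begin{proof}
Take $n=t+1$ and $b_\ell=(16r)^{2(\ell-1)}$. The blocks fit in $[d]$, and $u_{\ell+1}=16u_\ell$. Say that $z$ \emph{spells} $\omega$ if $\|(z-x^\omega)_{B_j}\|_1<u_j$ for all $j$. Different letters are at distance $2u_j$ on level $j$, so a point spells at most one word.

(A) Suppose that $P_{2,1}<R\triangleq r^2/(16tK^3)$. For $\ell\in[t]$ and $k\ne k'$, let $\omega$ consist of $\ell$ letters $k$ followed by $n-\ell$ letters $k'$, and give $x^\omega$ weight $w_\ell^{-2}$. By \eqref{eq:near}, Proposition~\ref{pr:pin} applies with $\sigma=4tK^2/r^2$ and $\tau=u_1/2$. Since $R\sigma=1/(4K)$, each such word satisfies
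\[
\|c(x^\omega)-x^\omega\|_2\le\frac{w_\ell}{2\sqrt K},\qquad
\|c(x^\omega)-x^\omega\|_1\le\|c(a^{k'})-x^\omega\|_1\le\tau+2\sum_{j\le\ell}u_j<u_{\ell+1}.
\]
The first bound controls the levels $j\le\ell$ through \eqref{eq:level}, and the second controls the others. So $c(x^\omega)$ spells $\omega$. The centers $c(a^k)$ spell the constant words. Hence $m\ge K+tK(K-1)$.

(B) Take the reference centers and suppose that no such $x$ exists. Then every $a^k$ belongs to $C$. Given any word $\omega$, put $c_n=a^{\omega_n}$. For $\ell=n-1,\dots,1$, obtain $y_\ell$ from $c_{\ell+1}$ by overwriting levels $1,\dots,\ell$ with those of $a^{\omega_\ell}$, and put $c_\ell=c(y_\ell)$. We claim that
\begin{equation}\label{eq:chain}
\|c_\ell-a^{\omega_\ell}\|_2\le w_\ell/(2\sqrt K).
\end{equation}
This is clear for $\ell=n$. If it holds for $\ell+1$, then
\[
\|y_\ell-a^{\omega_\ell}\|_2\le\|c_{\ell+1}-a^{\omega_{\ell+1}}\|_2+\Big(2\sum_{j>\ell}w_j^2\Big)^{1/2}\le3w_\ell/r .
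\]
Our supposition gives $\|c_\ell-a^{\omega_\ell}\|_2\le\frac r{6\sqrt K}\|y_\ell-a^{\omega_\ell}\|_2$, which proves \eqref{eq:chain}.

By \eqref{eq:level}, $c_\ell$ is within $u_j/2$ of $a^{\omega_\ell}$ on each level $j\le\ell$. Since $c_\ell$ is nearest to $y_\ell$,
\[
\|c_\ell-c_{\ell+1}\|_1\le2\|y_\ell-c_{\ell+1}\|_1\le5\sum_{j\le\ell}u_j\le\tfrac{16}3u_\ell .
\]
Summing gives $\|c_1-c_\ell\|_1\le\frac{16}{45}u_\ell<u_\ell/2$ for every $\ell$. Thus $c_1$ spells $\omega$, and $|C|\ge K^n$.
\end{proof}

With Theorem~\ref{th:upper}, the cases $t=1,2$ of (A) give, for fixed $K$,
\[
P_{2,1}=\Theta(d)\quad\mbox{if }K\le m<K^2,\qquad
P_{2,1}=\Theta(\sqrt d)\quad\mbox{if }K^2\le m<2K^2-K.
\]
Statement (B) shows that the exponent in \eqref{eq:pointwise} cannot be lowered with fewer than $K^{L+1}$ centers.

\section{Lower Bounds for an Arbitrary Number of Centers}\label{sec:uniform}

Theorem~\ref{th:euclid} needs $m$ to be fixed, and the point $x$ in Theorem~\ref{th:manhattan}(B) depends on the centers. We now remove both restrictions, at the expense of a constant factor in the exponent.

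\subsection{Recovering a random word from its center}

Let $(\omega,\ell)$ be uniform on $[K]^n\times[n]$. A \emph{code} is a map $\omega\mapsto\widehat\omega\in[K]^n$, and its \emph{error} is $\Pr(\widehat\omega_\ell\ne\omega_\ell)$.

\begin{proposition}\label{pr:code}
Let $n,M\ge2$ and $r\ge6$ be integers. Suppose that $m\le K^n$ and $P_{p,q}(K,m,d)<R$. There is a code with at most $m$ values whose error is at most

\noindent(A) $\ 2/r^2+2\sqrt{5KR}/r+6/M$, if $q=1$ and $d\ge2K(Mr)^2(MKr^3)^{2(n-2)}$;

\noindent(B) $\ (16+40KR)/r$, if $q=2$ and $d\ge2Kr^{4(n-1)}$.
\end{proposition}

\begin{proof}
In each case we define a random vector $\eta$ that is supported on $B_\ell$, takes finitely many values, and satisfies $\E[\|\eta\|_p^p/w_\ell^p]\le r^{-p}$. Put $X=x^{\omega|\ell}+\eta$. For each outcome, place at $X$ a weight equal to $w_\ell^{-p}$ times its probability. By \eqref{eq:near}, Proposition~\ref{pr:pin} applies with $\sigma=5r^{-p}$ and $\tau=u_{n-1}$. Write $c=c(x^\omega)$ and $c'=c(X)$. Jensen's inequality gives
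\begin{equation}\label{eq:fit}
\E\big[\|c'-X\|_p/w_\ell\big]\le(5R)^{1/p}/r .
\end{equation}
The word $\widehat\omega$ will be a function of $c$, so it takes at most $m$ values. Let $\E_\eta$ denote expectation given $(\omega,\ell)$.

\smallskip
(A) Take $b_\ell=(MKr^3)^{2(\ell-1)}$ for $\ell<n$ and $b_n=(Mr)^2b_{n-1}$. With $\gamma=1/(Kr^2)$, we have $u_{\ell-1}=\gamma u_\ell/M$ for $1<\ell<n$, and $u_{n-1}=u_n/M$. In particular $\|x^\omega-x^{\omega|\ell}\|_1\le4u_{\ell-1}$ for $\ell>1$.

Set $\eta=0$ if $\ell\in\{1,n\}$. Otherwise let $S$ contain each coordinate of $B_\ell$ independently with probability $\gamma$, and obtain $X$ from $x^{\omega|\ell}$ by exchanging the values $0$ and $\alpha_\ell$ on $S$. Then $\E_\eta\|\eta\|_2^2\le w_\ell^2/r^2$ and $\E_\eta\|\eta\|_1\le u_\ell/r^2$.

For $z\in\R^d$ and $j\in B_\ell$, let $\bar z_j$ be the projection of $z_j$ onto $[0,\alpha_\ell]$. Let $\widehat\omega_\ell$ be the first $k$ that minimizes $\sum_{j\in B_\ell}|\bar c_j-a_j^k|$. Define
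\[
\delta_j(z)=|\bar z_j-a_j^{\omega_\ell}|/\alpha_\ell\in[0,1],\qquad\Delta(z)=\frac1{b_\ell}\sum_{j\in B_\ell}\delta_j(z).
\]
If $\widehat\omega_\ell\ne\omega_\ell$, then $\Delta(c)\ge1$. So the error is at most $\E\Delta(c)$. By \eqref{eq:level} and \eqref{eq:fit},
\begin{equation}\label{eq:delta}
\E\Delta(c')\le r^{-2}+\sqrt{5KR}/r .
\end{equation}

If $\ell=1$, then $c=c'$. If $\ell=n$, then $\Delta(c)\le\|c(a^{\omega_n})-x^\omega\|_1/u_n\le5/M$. Now let $1<\ell<n$. Every $z$ satisfies
\[
\|X-z\|_1-\|x^{\omega|\ell}-z\|_1=\alpha_\ell\sum_{j\in S}(1-2\delta_j(z)).
\]
The nearest-center property gives
\[
\|X-c'\|_1\le\|X-c\|_1,\qquad\|x^{\omega|\ell}-c\|_1\le\|x^{\omega|\ell}-c'\|_1+8u_{\ell-1}.
\]
Adding these inequalities and using $u_\ell=\alpha_\ell b_\ell$, we obtain
\begin{equation}\label{eq:transfer}
\sum_{j\in S}\delta_j(c)\le\sum_{j\in S}\delta_j(c')+4\gamma b_\ell/M .
\end{equation}
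The center $c$ does not depend on $S$, so the left side has mean $\gamma b_\ell\Delta(c)$. To handle $c'$, put $Y_z=\sum_{j\in S}\delta_j(z)-2\gamma b_\ell\Delta(z)$. Since $\exp(\delta)-1\le2\delta$ on $[0,1]$, we have $\E_\eta\exp(Y_z)\le1$ for each fixed $z$. Hence $\E_\eta Y_{c'}\le\ln\sum_{z\in C}\E_\eta\exp(Y_z)\le\ln m$, and \eqref{eq:transfer} yields
\[
\Delta(c)\le2\,\E_\eta\Delta(c')+\frac4M+\frac{\ln m}{\gamma b_\ell}.
\]
As $\ln m\le n\ln K$, the last term contributes at most $2\ln K/(M^2Kr^4)\le1/M$ to the average over $\ell$. Thus $\E\Delta(c)\le2\E\Delta(c')+6/M$, and \eqref{eq:delta} proves (A).

\smallskip
(B) Take $b_\ell=r^{4(n-\ell)}$, so that $u_\ell=r^{\ell-n}$ and $\alpha_\ell=r^{3(\ell-n)}$. Let $\eta$ be uniform on the $2K$ vectors $\pm e_{\ell k}/r$. Let $\widehat\omega_\ell$ be the first $k$ that maximizes $\langle c,e_{\ell k}\rangle$, and put
\[
Z_j=\max_k|\langle c-x^\omega,e_{jk}\rangle|/u_j^2 .
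\]
If $\widehat\omega_\ell\ne\omega_\ell$, then $Z_\ell\ge1/2$. So the error is at most $2\E Z_\ell$.

Let $y=X-x^\omega=\eta+\sum_{j<\ell}(e_{j\omega_\ell}-e_{j\omega_j})$. Adding the squared nearest-center inequalities at $x^\omega$ and $X$ gives $\langle c-c',y\rangle\le0$. Therefore
\[
\langle c-x^\omega,y\rangle\le\|y\|_2^2+\|c'-X\|_1\|y\|_\infty .
\]
Here $\|y\|_2^2\le u_\ell^2/r^2+2\sum_{j<\ell}u_j^2$ and $\|y\|_\infty=\alpha_\ell/r=u_\ell^2/(rw_\ell)$. For one of the $2K$ values of $\eta$, the left side is at least $u_\ell^2Z_\ell/r-2\sum_{j<\ell}u_j^2Z_j$. It follows that
\[
Z_\ell\le\frac1r+2r\sum_{j<\ell}r^{-2(\ell-j)}(1+Z_j)+2K\,\E_\eta\frac{\|c'-X\|_1}{w_\ell}.
\]
Averaging and using \eqref{eq:fit} gives $\E Z_\ell\le1/r+3(1+\E Z_\ell)/r+10KR/r$. Since $r\ge6$, we conclude that $\E Z_\ell\le(8+20KR)/r$.
\end{proof}

\subsection{Consequences for the price}

\begin{theorem}\label{th:three}
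Fix $m\ge K\ge2$ and let $L=\lfloor\log_Km\rfloor$. Then $P_{2,1}(K,m,d)=\Omega(d^{1/(3L-2)})$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Take $n=L+1$, $M=12nK^n$, and the largest $r$ allowed in Proposition~\ref{pr:code}(A). Then $r=\Theta(d^{1/(6L-4)})$. A code with $m<K^n$ values errs on some word, so its error is at least $1/(nK^n)$. Hence every $R>P_{2,1}$ satisfies $2/r^2+2\sqrt{5KR}/r\ge1/(2nK^n)$. This gives $P_{2,1}=\Omega(r^2)$.
\end{proof}

\begin{theorem}\label{th:count}
Let $K,d\ge2$ and $R\ge(3K)^8$. For either mixed model, the least $m\ge K$ with $P_{p,q}(K,m,d)\le R$ satisfies
\[
\frac12\left\lfloor\frac{\ln d}{20\ln R}\right\rfloor\ \le\ \log_Km\ \le\ \left\lceil\frac{2\ln d}{\ln R}\right\rceil .
\]
\end{theorem}

\begin{proof}
With $L=\lceil2\ln d/\ln R\rceil$, both $57K^4$ and $d^{1/L}$ are at most $\sqrt R$. Theorem~\ref{th:upper} then gives the upper bound.

Let $n=\lfloor\ln d/(20\ln R)\rfloor$. We may assume $n\ge2$ and $m\le K^n$. Apply Proposition~\ref{pr:code} with $2R$ in place of $R$ and $M=r=\lfloor R^2\rfloor\ge2000KR$. The dimension conditions hold because $r^{10n}\le d$, and both error bounds are below $1/16$.

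Let $H$ denote entropy in bits and $h$ the binary entropy function. By Fano's inequality \cite{cover}, a letter $\omega_j$ that is guessed wrongly with probability $\epsilon_j$ has $H(\omega_j\mid\widehat\omega_j)\le h(\epsilon_j)+\epsilon_j\log_2K$. Since $h$ is concave and $h(1/16)<0.34$,
\[
n\log_2K\le H(\widehat\omega)+\sum_{j=1}^nH(\omega_j\mid\widehat\omega_j)\le\log_2m+n\Big(0.34+\frac{\log_2K}{16}\Big).
\]
As $\log_2K\ge1$, this gives $m\ge K^{n/2}$.
\end{proof}

\section{Six Centers under Manhattan Assignment}\label{sec:six}

Theorems~\ref{th:euclid} and~\ref{th:manhattan}(B) might suggest that $P_{2,1}$ always has order $d^{1/L}$. This is false. A hybrid center can be handicapped by a random displacement that is long in $\ell_1$ and short in $\ell_2$. It then attracts fewer observations, and some repairs become unnecessary.

\begin{theorem}\label{th:six}
As $d\to\infty$, the price $P_{2,1}(2,6,d)$ is $\Omega(d^{1/3})$ and $O(d^{1/3}\log d)$.
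\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:manhattan}(A) with $t=3$. For the upper bound, put $\rho=d^{1/6}$ and $\Lambda=\sqrt{1+\ln d}$. After translating, reflecting and permuting coordinates, the optimal $2$-means centers are $0$ and $v$, with $v_1\ge\dots\ge v_d\ge0$. We construct a random set $C$ of at most six points that is invariant under $z\mapsto v-z$ and satisfies
\begin{equation}\label{eq:goal}
\E\|c(x)\|_2^2=O(\rho^2\Lambda^2)\,\|x\|_2^2\qquad\mbox{for every }x,
\end{equation}
however ties are resolved. By symmetry the same bound holds around $v$. Summing over the data and fixing the best outcome then proves the theorem.

\smallskip\noindent\emph{The partition.} Apply the first cut in the proof of Proposition~\ref{pr:partition} to $v$, with $T=1$ and $L=3$. It splits $[d]$ into an initial segment $U$ and its complement $D$, with $|U|\le\rho^4$ and $\kappa(v_D)\le196\rho^2$. If $v_U=0$, take $C=\{0,v\}$ and use Proposition~\ref{pr:two}.

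Otherwise rescale so that the maximum of $(v_1+\dots+v_h)/\sqrt h$ over $h\in U$ is $1$. Let $h$ be the largest index in $U$ at which this ratio is at least $1/\rho$. Put $H=[h]$ and $G=U\setminus H$, and write $u_I=\|v_I\|_1$. We have $v_j\le1/\sqrt j$ on $U$ and $v_j\le1/(\rho\sqrt j)$ on $G$. Consequently
\begin{equation}\label{eq:facts}
u_H\ge1,\qquad\|x_H\|_1\le\rho\,u_H\|x\|_2,\qquad\|v_U\|_2\le\Lambda,\qquad\|v_G\|_2\le\Lambda/\rho .
\end{equation}
Fix $x$ and let $f(z)=\|x-z\|_1$. By \eqref{eq:l1},
\begin{equation}\label{eq:head}
f(v_U)-f(0)\ge u_H-u_G-2\|x_H\|_1 .
\end{equation}
If $u_G\le u_H/4$, take the product $C=\{0,v_U,v_D,v\}$. Proposition~\ref{pr:two} controls the part $D$. If the assigned center equals $v$ on $U$, then \eqref{eq:facts} and \eqref{eq:head} give $\rho\|x\|_2\ge3/8$. So \eqref{eq:goal} holds in this case.

\smallskip\noindent\emph{The centers.} Now suppose that $\pi\triangleq u_G-u_H/4>0$. Let $S$ be a uniformly random subset of $[d]$ of size $\lceil\rho^4\rceil$, conditioned on $u_{D\cap S}\le u_D/8$. By Markov's inequality this event has probability at least $1/2$ for large $d$. Let $s$ equal $\pi/|S|$ on $S$ and zero elsewhere, and take
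\[
C=\{\,0,\ v_H,\ v_U+s,\ v,\ v_G+v_D,\ v_D-s\,\}.
\]
Put $Q=\rho\|x\|_2+\|x_S\|_1$. Since
\[
\E\|x_S\|_1^2\le2\Big(\frac{|S|}d\|x\|_2^2+\frac{|S|^2}{d^2}\|x\|_1^2\Big)=O(\rho^2)\|x\|_2^2,
\]
it suffices to show that every nearest center $c$ satisfies $\|c\|_2=O(\Lambda Q)$. Let $J\subseteq D$ attain $\nu(v_D)$, with $J=\emptyset$ if $v_D=0$. By \eqref{eq:cs} and $\|v_D\|_2\le u_D$,
\begin{equation}\label{eq:tail}
\|x_{J\cup S}\|_1\ge u_D/8\quad\Longrightarrow\quad\|v_D\|_2\le28\,Q .
\end{equation}
There is nothing to prove for $c=0$. The following comparisons bound every summand of the other five centers.

\smallskip
(i) Let $c\in\{v_H,\,v,\,v_U+s\}$. In the first two cases, comparison with $c-v_H\in C$ gives $\|x_H\|_1\ge u_H/2$. In the third, $v_U\ge0$ implies $f(v_U+s)-f(v_U)\ge\pi-2\|x_S\|_1$. Comparison with $0$ and \eqref{eq:head} then give $\|x_H\|_1+\|x_S\|_1\ge3u_H/8$. In each case $Q\ge3/8$ by \eqref{eq:facts}. This covers $\|v_U\|_2\le\Lambda$ and $\|s\|_2\le u_U/\sqrt{|U|}\le1$.

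(ii) Let $c=v_G+v_D$. We have $f(c)\ge f(v_D)+u_G-2\|x_G\|_1$ and $f(v_D-s)\le f(v_D)+\pi$. Hence $\rho^2\|x\|_2\ge\|x_G\|_1\ge1/8$, and $\|v_G\|_2\le8\Lambda Q$.

(iii) Let $c\in\{v,\,v_G+v_D\}$, where it remains to bound $v_D$. If $u_D\le4u_G$, the ordering of the coordinates gives $\|v_D\|_2^2\le4u_G\min_{j\in G}v_j\le4\|v_G\|_2^2$, and (i) or (ii) applies. Otherwise, comparison with $c-v_G-v_D\in C$ and \eqref{eq:l1} give $0\ge u_D/2-2\|x_J\|_1-u_G$. Then \eqref{eq:tail} applies.

(iv) Let $c=v_D-s$. The conditioning gives $\|c\|_1\ge\pi+3u_D/4$. Compare $c$ with $0$, using \eqref{eq:l1} with the set $J\cup S$. This yields $\|x_{J\cup S}\|_1\ge\pi/2+u_D/8$. So \eqref{eq:tail} bounds $v_D$, and $\|s\|_2\le\pi/\rho^2\le2\|x\|_1/\rho^2\le2Q$.
\end{proof}

\noindent{\bf Conclusion.} Additional centers compensate for a mismatch of norms, but slowly. In both mixed models the order of the worst-case loss first improves at $K^2$ centers, and a bounded loss needs a number of centers polynomial in $d$. Under Euclidean assignment, products of the original centers are optimal in order for every fixed budget. Under Manhattan assignment, they are optimal among guarantees valid at every point, but centers chosen for the data can do better.

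\smallskip
\noindent{\bf Open questions.} The exponent of $P_{2,1}$ remains undetermined for general $m\ge2K^2-K$. The lower bound in Theorem~\ref{th:euclid} comes from a compactness argument and has no explicit constant. We also do not know whether the polynomial factors in $K$ in Theorem~\ref{th:upper} are necessary, or how many centers bring the price down to $1+\varepsilon$.

\end{document}
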